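# Interference Channel with an Out-of-Band Relay: How Fast Can the Strong-Relay Limit Be Approached?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian interference channel (IC) with strong interference, aided by a half-duplex relay that listens and broadcasts in a separate band. Sahin, Simeone and Erkip showed that compress-and-forward (CF) attains the capacity region in the limit of infinite relay power $P_R$. Their rates fall short of this limit by order $P_R^{-\kappa}$, where $\kappa$ is the ratio of the relay's transmit and receive bandwidths. We ask how much better an arbitrary scheme can do.

For fixed bandwidths, the answer depends on a margin $\Delta$, which measures how far the IC lies inside the very strong interference regime, and on an explicit threshold $\Delta^*$. If $\Delta\ge\Delta^*$, every scheme loses at least order $P_R^{-\kappa}$, so only the constant can be improved. If $0<\Delta<\Delta^*$, a partly separable scheme loses only $O(P_R^{-\kappa\Delta^*/\Delta})$, while every scheme loses at least $P_R^{-\kappa/\tau-o(1)}$ at a corner of the region, for an explicit $\tau>0$. These two exponents differ, but their ratio tends to one as $\Delta\to\Delta^*$ or $\Delta\to\infty$. If $\Delta\le0$, the limit is reached at finite power.

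For variable bandwidths and sufficiently strong interference, the sum-capacity falls short of its limit by order $\ln\ln P_R/\ln P_R$, and we find the exact coefficient.

## I. Introduction

An access point that relays for battery-powered terminals often has far more power than they do. Letting that power grow without bound can make an open capacity problem solvable. The resulting limit is a useful guide only if one knows how much power is needed to approach it.

We study this question for the IC with an out-of-band relay (IC-OBR) of Sahin, Simeone and Erkip [1]. In their Type-II model, the out-of-band relay channel (OBRC) consists of a multiple-access channel (MAC) into the relay and a broadcast channel (BC) out of it. Proposition 11 of [1] shows that, under strong interference, CF becomes optimal as the BC becomes perfect. It leaves open whether a relay that exploits the codebooks, for instance by decoding a lattice combination, could converge faster or reach the limit at finite power.

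Two lines of work are related. The first gives approximations and limits. Tian and Yener found the symmetric capacity of the symmetric Type-II model to within a constant gap [2], and studied relays of infinite power in [3]. When each destination decodes the interfering message, the OBRC resembles a two-way relay channel, for which lattice codes come within half a bit of capacity [4], [5]. Constant-gap results give no lower bound on a loss that tends to zero.

The second line starts from Cover's question [6] of how much relay rate is as good as infinite rate. Wu, Barnes and Özgür [7] showed that no finite rate suffices for the symmetric Gaussian primitive relay channel. Further proofs and extensions appear in [8]–[10]. In that problem, the destination has its own noisy copy of the codeword heard by the relay. The OBRC has no such direct link, and with one source a finite relay power suffices. The loss studied here comes from the superposition of two codewords.

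Our main contribution is a pair of converses, valid for arbitrary codebooks and relay functions. They show that the relay must forward order $\ln(1/\delta)$ nats per received symbol to come within $\delta$ of certain corner points. Above a threshold on the interference, the coefficient matches that of CF. Between this threshold and the very strong interference boundary, we improve the CF exponent and bound the possible improvement. We do not determine the exact exponent in that range.

The proofs borrow several ideas. Coupling the output of a good code to a Gaussian vector through Talagrand's inequality [11] follows Polyanskiy and Wu [12]. Our way of keeping the error linear in $\delta$ is related to the coupling form of reverse hypercontractivity [13]. The trade-off between correlation and mutual information is used for relaying in [8]. Gaussian observations of increasing precision are the basis of [14] and of Eldan's stochastic localization [15].

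Section II gives the model, Section III states the results, and Section IV concludes. Proofs are in the Appendix.

*Notation:* Rates are in nats, and $\mathcal C(x)=\frac12\ln(1+x)$. Asymptotic notation refers to $P_R\to\infty$ with the other channel parameters fixed.

## II. System Model

Source $S_i$, $i=1,2$, sends a uniform message $W_i$ of rate $R_i$ to destination $D_i$. The messages are independent. The IC is used $n$ times:

$$Y_1=X_1+a_{21}X_2+Z_1,\qquad Y_2=a_{12}X_1+X_2+Z_2. \tag{1}$$

The MAC and the BC are used $\eta_{MAC}n$ and $\eta_{BC}n$ times, respectively:

$$Y_R=b_1X_{1R}+b_2X_{2R}+Z_R,\qquad Y_{Ri}=c_iX_R+Z_{Ri}. \tag{2}$$

All noises are independent standard Gaussians. The inputs $X_i$, $X_{iR}$ and $X_R$ have average powers at most $P_i$, $P_{iR}$ and $P_R$ per use of their own channel, which is the normalization in the rate expressions of [1]. Each source's codewords are functions of its message. The relay applies an arbitrary function to its received block, and $D_i$ decodes from its two received blocks. The capacity region is defined with vanishing average error probability.

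Write

$$q_i=b_i^2P_{iR},\qquad c^2=\min\{c_1^2,c_2^2\},\qquad \bar c^2=c_1^2+c_2^2,\qquad \kappa=\eta_{BC}/\eta_{MAC},$$

$$\Sigma=\min\{\mathcal C(P_1+a_{21}^2P_2),\ \mathcal C(a_{12}^2P_1+P_2)\}.$$

Throughout, $a_{12},a_{21}\ge1$ and $P_i,q_i,c^2>0$. The bandwidths are fixed and positive, except in Section III-D.

Proposition 11 of [1] states that CF achieves all nonnegative rates with

$$R_i\le \mathcal C(P_i)+\eta_{MAC}\,\mathcal C\Big(\frac{q_i}{1+\sigma^2}\Big),\qquad R_1+R_2\le\Sigma+\eta_{MAC}\,\mathcal C\Big(\frac{q_1+q_2}{1+\sigma^2}\Big), \tag{3}$$

where

$$\sigma^2=\frac{1+q_1+q_2}{(1+c^2P_R)^{\kappa}-1}. \tag{4}$$

It also identifies the limiting capacity region $\mathcal R_\infty$ as (3) with $\sigma^2=0$.

Define the *gap* $g(P_R)$ as the least $g\ge0$ such that $((R_1-g)^+,(R_2-g)^+)$ lies in the capacity region for every $(R_1,R_2)\in\mathcal R_\infty$. Each bound in (3) is below its limit by $\Theta(\sigma^2)$, and by at most $\eta_{MAC}\sigma^2/2$. Hence

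$$g(P_R)=O(P_R^{-\kappa}). \tag{5}$$

The regimes are described by

$$\Delta=\frac{\Sigma-\mathcal C(P_1)-\mathcal C(P_2)}{\eta_{MAC}},\qquad \Delta^*=\mathcal C(q_1)+\mathcal C(q_2)-\mathcal C(q_1+q_2).$$

We have $\Delta>0$ exactly when $a_{21}^2>1+P_1$ and $a_{12}^2>1+P_2$. The region $\mathcal R_\infty$ is a rectangle exactly when $\Delta\ge\Delta^*$.

Note that $\Delta^*=\mathcal C(q_0)$, where $q_0=q_1q_2/(1+q_1+q_2)$. For $0<\Delta<\Delta^*$, let $\tau\in(0,1)$ be the unique solution of

$$\tau\,\mathcal C(q_0/\tau)=\Delta. \tag{6}$$

## III. Analysis of IC-OBR Type-II

### A. Outer Bounds

Both outer bounds concern the following setting. Let $V_1,V_2$ be independent, finitely valued random vectors in $\mathbb R^N$ with $\mathbb E|V_i|^2\le Nq_i$. Let

$$Y=V_1+V_2+Z,$$

where $Z$ is an independent standard Gaussian vector. Let $U$ be the output of an arbitrary channel with input $Y$. We write $\mathsf I$ for mutual information divided by $N$. In the application, $Y$ is the relay's received block and $U$ is the pair of BC outputs.

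**Proposition 1 (Both individual bounds nearly tight):** There is a constant $k>0$, depending only on $q_1,q_2$, such that

$$\mathsf I(V_1;U|V_2)+\mathsf I(V_2;U|V_1)\le\mathcal C(q_1)+\mathcal C(q_2)-k\,e^{-2\mathsf I(Y;U)}.$$

*Proof:* Appendix B.

**Proposition 2 (One individual bound and the sum bound nearly tight):** Let $0<\Delta<\Delta^*$ and $0<\delta\le1/e$. Suppose that

$$\begin{aligned}
\mathsf I(V_1;U|V_2)&\ge\mathcal C(q_1)-\delta,\\
\mathsf I(V_1,V_2;U)&\ge\mathcal C(q_1+q_2)-\delta,\\
\mathsf I(V_2;U|V_1)&\ge\mathcal C(q_1+q_2)-\mathcal C(q_1)+\Delta-\delta.
\end{aligned} \tag{7}$$

Then, for a constant $K$ depending only on $q_1,q_2,\Delta$,

$$\mathsf I(Y;U)\ge\frac\tau2\ln\frac1\delta-K\sqrt{\ln\frac1\delta}.$$

*Proof:* Appendix C.

**Remark 1:** Quantizing a Gaussian vector to distortion $\delta$ costs about $\frac12\ln(1/\delta)$ nats per dimension. Proposition 1 says that the relay must pay this price in full, whatever structure the codebooks have. Proposition 2 says that it must pay a fraction $\tau$ of it.

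### B. Achievable Rate Region

The scheme of [1] quantizes every MAC symbol. When $\Delta<\Delta^*$, it is better to quantize only a fraction $\Delta^+/\Delta^*$ of them. The other symbols carry independent messages by decode-and-forward, at a cost on the BC that does not grow with $P_R$.

**Proposition 3 (Partly separable operation):**

(*i*) If $\Delta\le0$, then $g(P_R)=0$ whenever $\eta_{BC}\mathcal C(c^2P_R)\ge\eta_{MAC}\mathcal C(q_1+q_2)$.

(*ii*) If $0<\Delta<\Delta^*$, then $g(P_R)=O(P_R^{-\kappa\Delta^*/\Delta})$.

*Proof:* Appendix D.

Part (*i*) is ordinary separable signal relaying, as in [1], [2], and is included for completeness.

### C. Capacity Results for Fixed OBRC Bandwidth Allocation

**Proposition 4 (CF has the optimal order for $\Delta\ge\Delta^*$):** For every $P_R$ and every $\Delta$, all achievable rates satisfy

$$R_1+R_2\le\sum_{i=1}^2\big[\mathcal C(P_i)+\eta_{MAC}\mathcal C(q_i)\big]-k\,\eta_{MAC}(1+\bar c^2P_R)^{-\kappa}, \tag{8}$$

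with $k$ as in Proposition 1. If $\Delta\ge\Delta^*$, then

$$g(P_R)=\Theta(P_R^{-\kappa}),$$

and the sum-capacity is below its limit by $\Theta(P_R^{-\kappa})$.

*Proof:* Appendix E.

**Proposition 5 (Faster, but still polynomial, for $0<\Delta<\Delta^*$):** If $0<\Delta<\Delta^*$, then $g(P_R)>0$ for every finite $P_R$, and

$$P_R^{-\kappa/\tau-o(1)}\le g(P_R)\le O\big(P_R^{-\kappa\Delta^*/\Delta}\big).$$

*Proof:* Appendix E.

**Remark 2:** By (6), $\tau\Delta^*\le\Delta\le\tau\Delta^*+\frac\tau2\ln\frac1\tau$. The ratio of the two exponents therefore satisfies

$$1-\frac1{2e\Delta}\le\frac{\tau\Delta^*}{\Delta}\le1.$$

It also tends to one as $\Delta\to\Delta^*$, since then $\tau\to1$.

**Remark 3:** Propositions 3–5 show that the whole region $\mathcal R_\infty$ is attained at some finite relay power if and only if $a_{21}^2\le1+P_1$ or $a_{12}^2\le1+P_2$.

As an example, take $P_i=q_i=10$, $\eta_{MAC}=\eta_{BC}=1$ and $a_{12}=a_{21}=a$. The CF loss decays as $P_R^{-1}$ for every $a$, while the true gap behaves as follows.

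| Cross gain | Gap $g(P_R)$ |
|---|---|
| $1\le a\le\sqrt{11}$ | zero once $c^2P_R\ge20$ |
| $a=6$ | between $P_R^{-2.17}$ and $P_R^{-1.56}$ for large $P_R$ |
| $a\ge8.29$ | $\Theta(P_R^{-1})$ |

### D. Capacity Results for Variable OBRC Bandwidth Allocation

Now let the bandwidths be optimized subject to $\eta_{MAC}+\eta_{BC}=\eta$, with the powers per channel use held fixed. Finer quantization requires more BC bandwidth, which is taken from the sources. Since $k$ does not depend on the allocation, (8) determines this trade-off to first order.

**Proposition 6 (Sum-capacity expansion):** If $\Sigma\ge\mathcal C(P_1)+\mathcal C(P_2)+\eta\Delta^*$, the sum-capacity with variable bandwidth allocation is

$$\mathcal C(P_1)+\mathcal C(P_2)+\eta\big[\mathcal C(q_1)+\mathcal C(q_2)\big]\Big(1-\frac{\ln\ln P_R}{\ln P_R}\Big)+O\Big(\frac1{\ln P_R}\Big).$$

CF attains this expansion with $\eta_{BC}=\eta\ln\ln P_R/\ln P_R$.

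*Proof:* Appendix F.

## IV. Concluding Remarks

For $\Delta\ge\Delta^*$, no choice of codebooks or relay function reduces the loss of the CF scheme of [1] by more than a constant factor. For smaller margins, separable operation on part of the OBRC gives a better exponent. It removes the loss at finite power when $\Delta\le0$, and no scheme does so when $\Delta>0$.

Two questions remain open for fixed bandwidths: the exact exponent for $0<\Delta<\Delta^*$, and the best constant for $\Delta\ge\Delta^*$. We have not tried to optimize $k$.

## Appendix

### A. Preliminaries

Appendices A–C use the setting of Section III-A, with $V=(V_1,V_2)$. Write

$$\langle X,X'\rangle=\tfrac1N\mathbb E[X^{\mathsf T}X'],\qquad \|X\|^2=\langle X,X\rangle,\qquad \operatorname{Tr}\mathbf A=\tfrac1N\mathbb E[\operatorname{tr}\mathbf A].$$

Let $\mathsf D$ denote relative entropy divided by $N$. Conditional divergences are averaged under the true law $P$. The vectors $G',G'',Z',Z''$ are fresh independent standard Gaussians. "Generated from $X$" means produced from $X$ and fresh randomness. The constant $K$ may change from line to line. It depends only on $q_1,q_2$, and in Appendix C also on $\Delta$.

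We use three standard facts.

**(F1) Talagrand's inequality [11].** If $\mathsf D(P_X\|\mathcal N(0,\nu\mathbf I))\le d$, one can generate from $X$ a vector $H\sim\mathcal N(0,\nu\mathbf I)$ with $\|X-H\|^2\le2\nu d$. This may also be applied conditionally on another variable.

**(F2) I-MMSE formula [14].** For square-integrable $X$ and any side information $O$,

$$\mathsf I(X;\sqrt tX+G'|O)=\tfrac12\int_0^t\big\|X-\mathbb E[X|O,\sqrt uX+G']\big\|^2\,du.$$

**(F3) Hermite expansion.** Let $G,G_\rho$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$. For square-integrable vector functions $f,h$ with degree-$j$ Hermite components $f_j,h_j$,

$$\mathbb E[f(G)^{\mathsf T}h(G_\rho)]=\sum_{j\ge0}\rho^j\,\mathbb E[f_j(G)^{\mathsf T}h_j(G)].$$

The power constraint and data processing give, for $j\ne i$,

$$d_i:=\mathsf D\big(P_{V_i+Z}\,\|\,\mathcal N(0,(1+q_i)\mathbf I)\big)\le\mathcal C(q_i)-\mathsf I(V_i;U|V_j). \tag{9}$$

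Define

$$m(s)=\big\|Y-\mathbb E[Y|U,\,sY+\sqrt sG']\big\|^2.$$

Clearly $m(s)\le\min\{1/s,\,1+q_1+q_2\}$.

**Lemma 1:** (*a*) For $0<\delta\le1$,

$$\mathsf I(Y;U)\ge\tfrac12\ln\tfrac1\delta-\tfrac12\int_1^{1/\delta}m(s)\,ds-K.$$

(*b*) For side information $O$, let $T'_t=tY+\sqrt tG''$ and $e(t)=\|\mathbb E[Y|V,O,T'_t]-\mathbb E[Y|O,T'_t]\|$. Then $\int_0^\infty e(t)^2dt\le2\,\mathsf I(V;Y|O)$.

*Proof:* We have $\mathsf I(Y;U)\ge\mathsf I(U;T'_t)=\mathsf I(Y;T'_t)-\mathsf I(Y;T'_t|U)$. Also $\mathsf I(Y;T'_t)\ge\mathsf I(Y;T'_t|V)=\mathcal C(t)$. Taking $t=1/\delta$ and using (F2) gives (*a*). For (*b*), (F2) and orthogonality give

$$\tfrac12\int_0^te(u)^2du=\mathsf I(Y;T'_t|O)-\mathsf I(Y;T'_t|O,V)=\mathsf I(V;T'_t|O)\le\mathsf I(V;Y|O).\qquad\square$$

By the Cauchy–Schwarz inequality, any $e\ge0$ with $\int e^2\le K\delta$ satisfies

$$\int_1^{1/\delta}\big[\delta^{1/4}s^{-3/4}+s^{-5/4}+(\delta s)^{-1/4}e(s)\big]\,ds\le K. \tag{10}$$

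*Resampling.* Both converses replace $Y$ by another vector that is consistent with $U$. Let $G$ be a standard Gaussian vector generated from $(V,Y)$ and independent of $Y$. It is then independent of $(Y,U)$, but it may be correlated with $V$. For $s\ge1$ and $0\le\rho\le\frac12$, set

$$G_\rho=\rho G+\sqrt{1-\rho^2}\,G',\qquad T=sY+\sqrt s\,G_\rho.$$

Generate $Y^\rho$ from $(U,T)$ according to $P_{Y|U,T}$. Then $(Y^\rho,U,T)$ has the same law as $(Y,U,T)$, and this law does not depend on $\rho$ or on the choice of $G$. Put

$$\mathbf M_s=\mathbb E\big[\operatorname{Cov}(Y|U,T)\,\big|\,Y\big],$$

so that $\operatorname{Tr}\mathbf M_s=m(s)$.

**Lemma 2:** For every $\mathbb R^N$-valued function $F$ of $V$,

$$\Big|\langle F,Y^\rho\rangle-\langle F,Y^0\rangle-\rho\sqrt s\operatorname{Tr}\big(\mathbb E[FG^{\mathsf T}|Y]\,\mathbf M_s\big)\Big|\le\frac{\rho^2\|F\|}{\sqrt s}. \tag{11}$$

Moreover, $s\operatorname{Tr}\mathbf M_s^2\le m(s)$.

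*Proof:* Let $\hat y(U,T)=\mathbb E[Y|U,T]$, so that $\langle F,Y^\rho\rangle=\langle F,\hat y(U,T)\rangle$. Condition on $(Y,U)$ and apply (F3) to

$$f(z)=\mathbb E[F|Y,G=z],\qquad h(z)=\hat y(U,sY+\sqrt s\,z)-Y.$$

The posterior given $T=t$ is $P_{Y|U}$ weighted by $\exp(t^{\mathsf T}y-s|y|^2/2)$. The Jacobian of $\hat y$ in $t$ is therefore the posterior covariance. Gaussian integration by parts gives

$$\mathbb E[h(G)G^{\mathsf T}|Y,U]=\sqrt s\,\mathbb E[\operatorname{Cov}(Y|U,T)|Y,U].$$

This identifies the degree-one term. After averaging, the terms of higher degree total at most $\rho^2\|F\|\sqrt{m(s)}$ in absolute value, which proves (11). The last claim follows from Bessel's inequality for $h$ and Jensen's inequality. $\square$

**Lemma 3:** Let $X$ be an $\mathbb R^N$-valued function of $V$, and let $\nu>0$. Let $Q$ be the law under which $X\sim P_X$, $Y|X\sim\mathcal N(X,\nu\mathbf I)$ and $U$ is generated by $P_{U|Y}$. Then

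$$\mathsf D(P_{XY^\rho U}\|Q)-\mathsf D(P_{XYU}\|Q)=\mathsf I(X;Y^\rho,U)-\mathsf I(X;Y)-\tfrac1\nu\langle X,Y^\rho-Y\rangle.$$

*Proof:* Since $(Y^\rho,U)$ has the law of $(Y,U)$,

$$\mathsf D(P_{XY^\rho U}\|Q)=\mathsf I(X;Y^\rho,U)-\tfrac1Nh(Y)+\tfrac12\ln(2\pi\nu)+\tfrac1{2\nu}\|Y^\rho-X\|^2,$$

where $h(Y)$ is the differential entropy. Subtract the same identity for $Y$, using $\|Y^\rho\|=\|Y\|$ and $\mathsf I(X;Y,U)=\mathsf I(X;Y)$. $\square$

### B. Proof of Proposition 1

Suppose that $\mathsf I(V_i;U|V_j)\ge\mathcal C(q_i)-\delta$ for both $i$, where $\delta>0$. We show that

$$\mathsf I(Y;U)\ge\tfrac12\ln\tfrac1\delta-K. \tag{12}$$

Both deficits $\mathcal C(q_i)-\mathsf I(V_i;U|V_j)$ are nonnegative, so letting $\delta$ decrease to their sum proves the proposition. By (9), $d_1,d_2\le\delta$. Set

$$\beta=\frac{q_2}{1+q_2},\qquad w=\frac{1+q_1}{1+q_1+q_2},\qquad s_0=\frac w{q_2},\qquad s_1=\max\{1,16s_0\}.$$

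We may assume $\delta<1/s_1$. Our test vector is $F=V_2+\beta V_1$. This is Costa's dirty-paper combination [16], which also arises in compute-and-forward [17].

*Step 1: A Gaussian representation of $V_1$.* By (F1), generate from $Y-V_1=V_2+Z$ a vector $H\sim\mathcal N(0,(1+q_2)\mathbf I)$ with $\|Y-V_1-H\|^2\le K\delta$. It is independent of $V_1$. Put

$$B=V_1+(1-\beta)H+\sqrt\beta\,Z'.$$

Then $(V_1,B)$ has exactly the law of $(V_1,V_1+Z)$.

Let $Q$ be the law of the Markov chain $V_1\to B\to Y\to U$ in which $(V_1,B)$ has its true law, $Y|B\sim\mathcal N(B,q_2\mathbf I)$, and $U$ is generated by $P_{U|Y}$. Under $Q$,

$$Y|V_1\sim\mathcal N(V_1,(1+q_2)\mathbf I),\qquad B|V_1,Y\sim\mathcal N\big(V_1+(1-\beta)(Y-V_1),\beta\mathbf I\big).$$

Expanding one divergence in two orders and using convexity, we obtain

$$\begin{aligned}
\mathsf I(V_1;Y|B)+\mathsf D(P_{BY}\|Q_{BY})&=\mathsf D(P_{V_1BY}\|Q_{V_1BY})\\
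&\le d_2+\frac{(1-\beta)^2}{2\beta}\|Y-V_1-H\|^2\le K\delta.
\end{aligned} \tag{13}$$

Let $\gamma$ be the law obtained from $Q_{BYU}$ by changing the marginal of $B$ to $\mathcal N(0,(1+q_1)\mathbf I)$. Then

$$\mathsf D(P_{BY}\|\gamma_{BY})=d_1+\mathsf D(P_{BY}\|Q_{BY})\le K\delta. \tag{14}$$

Under $\gamma$, we have $B|Y\sim\mathcal N(wY,wq_2\mathbf I)$. Let $\tilde B=(B-wY)/\sqrt{wq_2}$. By (14), $\mathsf D(P_{\tilde B|Y}\|\mathcal N(0,\mathbf I))\le K\delta$. Applying (F1) conditionally on $Y$, generate from $(B,Y)$ a standard Gaussian $G$, independent of $Y$, with $\|\tilde B-G\|^2\le K\delta$.

Thus $B$ is within $K\sqrt\delta$ in norm of both

$$\beta V_1+(1-\beta)Y+\sqrt\beta Z'\qquad\text{and}\qquad wY+\sqrt{wq_2}\,G.$$

Taking conditional expectations given $Y$ shows that $\mathbb E[V_1|Y]$ is within $K\sqrt\delta$ of $q_1Y/(1+q_1+q_2)$. The hypotheses are symmetric, so the corresponding statement holds for $V_2$. Therefore

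$$\big\|\mathbb E[F|Y]-\beta Y\big\|\le K\sqrt\delta. \tag{15}$$

We now resample with this $G$. For $s\ge s_1$, let

$$\rho_s=\sqrt{s_0/s}\le\tfrac14,\qquad \psi(\rho)=\langle F,Y^\rho-Y\rangle.$$

*Step 2: An upper bound on $\psi$.* Define the kernel

$$\gamma_{B|T}=\mathcal N\big(wT/s,\ wq_2(1-\rho_s^2)\mathbf I\big).$$

Its composition with $T|Y\sim\mathcal N(sY,s\mathbf I)$ is $\gamma_{B|Y}$. Let $\xi(\rho)=\mathsf D(P_{B|T,Y}\|\gamma_{B|T})$.

Given $Y$, this kernel assigns to $\tilde B$ the law $\mathcal N(\rho_sG_\rho,(1-\rho_s^2)\mathbf I)$, and $G_\rho$ is standard Gaussian. So $\xi(\rho)$ is the divergence of $P_{\tilde BG_\rho|Y}$ from a standard Gaussian pair with correlation $\rho_s$. Expand it starting from $\tilde B$ and use convexity:

$$\begin{aligned}
\xi(\rho)&\le\mathsf D\big(P_{\tilde B|Y}\|\mathcal N(0,\mathbf I)\big)+\mathbb E\,\mathsf D\Big(\mathcal N\big(\rho G,(1-\rho^2)\mathbf I\big)\,\Big\|\,\mathcal N\big(\rho_s\tilde B,(1-\rho_s^2)\mathbf I\big)\Big)\\
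&\le K\big[\delta+(\rho-\rho_s)^2\big].
\end{aligned} \tag{16}$$

Given $(Y^\rho,U)$, the law of $T$ is $\mathcal N(sY^\rho,s\mathbf I)$. Also $B\to(T,Y)\to(Y^\rho,U)$ is a Markov chain. Data processing and convexity give

$$\mathsf D(P_{B|Y^\rho,U}\|\gamma_{B|Y})\le\mathsf D(P_{B|T,Y^\rho,U}\|\gamma_{B|T})\le\xi(\rho).$$

Since $(Y^\rho,U)$ is generated from $(B,Y)$, (13), (14) and (16) yield

$$\begin{aligned}
\mathsf D(P_{V_1Y^\rho U}\|Q_{V_1YU})&\le\mathsf I(V_1;Y^\rho,U|B)+\mathsf D(P_{BY^\rho U}\|Q_{BYU})\\
&\le\mathsf I(V_1;Y|B)+\mathsf D(P_{BY^\rho U}\|\gamma)\\
&\le\mathsf I(V_1;Y|B)+\mathsf D(P_Y\|\gamma_Y)+\xi(\rho)\\
&\le K\big[\delta+(\rho-\rho_s)^2\big].
\end{aligned} \tag{17}$$

It follows that

$$\begin{aligned}
\langle V_1+V_2,Y^\rho-Y\rangle&\le\mathsf I(V;Y^\rho,U)-\mathsf I(V;Y)\\
&\le\mathsf I(V_1;Y^\rho,U)-\mathsf I(V_1;Y)\\
&\le(1-\beta)\langle V_1,Y^\rho-Y\rangle+K\big[\delta+(\rho-\rho_s)^2\big].
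\end{aligned}$$

The first line uses Lemma 3 with $X=V_1+V_2$ and $\nu=1$, for which the reference law is the true law. The second holds because $(Y^\rho,U)$ is generated from $(V_1,Y)$, so that $\mathsf I(V_2;Y^\rho,U|V_1)\le\mathsf I(V_2;Y|V_1)$. The third uses (17) and Lemma 3 with $X=V_1$ and $\nu=1+q_2$. Hence

$$\psi(\rho)\le K\big[\delta+(\rho-\rho_s)^2\big]. \tag{18}$$

*Step 3: $\psi(\rho_s)$ is small.* Let $T_s$ denote $T$ at $\rho=\rho_s$, that is,

$$T_s=sY+\sqrt{s_0}\,G+\sqrt{s-s_0}\,G'.$$

By (13) and (16),

$$\mathsf I(V_1;Y|U,T_s)\le\mathsf I(V_1;Y|T_s)\le\mathsf I(B;Y|T_s)+\mathsf I(V_1;Y|B,T_s)\le\xi(\rho_s)+\mathsf I(V_1;Y|B)\le K\delta.$$

Since $(U,T_s)$ is generated from $(V_1,Y)$,

$$\mathsf I(V_2;Y|V_1,U,T_s)=\mathsf I(V_2;Y|V_1)-\mathsf I(V_2;U,T_s|V_1)\le\delta.$$

Thus $\mathsf I(V;Y|U,T_{s_1})\le K\delta$.

We may realize $T_s$ as $T_{s_1}+T'_{s-s_1}$. By sufficiency, $\mathbb E[Y|U,T_{s_1},T'_{s-s_1}]=\mathbb E[Y|U,T_s]$. Apply Lemma 1(*b*) with $O=(U,T_{s_1})$, and shift the argument of $e$ by $s_1$. Since $F$ is a function of $V$,

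$$|\psi(\rho_s)|=\big|\langle F,\mathbb E[Y|U,T_s]-Y\rangle\big|\le\|F\|\,e(s),\qquad\int_{s_1}^\infty e(s)^2ds\le K\delta. \tag{19}$$

*Step 4: Extrapolation.* At $\rho=0$, the pair $(U,T)$ is generated from $Y$ alone. By (15) and $m(s)\le1/s$,

$$\psi(0)=\big\langle\mathbb E[F|Y],\ \mathbb E[Y|U,T]-Y\big\rangle\le-\beta m(s)+K\sqrt{\delta/s}. \tag{20}$$

By (11), $\psi$ is affine on $[0,2\rho_s]$ up to an error $Ks^{-3/2}$. For $0<t\le1$, therefore,

$$-t\psi(0)\le\psi\big((1+t)\rho_s\big)-(1+t)\psi(\rho_s)+Ks^{-3/2}.$$

Let $s_1\le s\le1/\delta$, so that $\delta\le\sqrt{\delta/s}$. Inserting (18)–(20) gives

$$t\,m(s)\le K\big[t^2/s+\sqrt{\delta/s}+e(s)+s^{-3/2}\big].$$

Choose $t=\frac12[(\delta s)^{1/4}+s^{-1/4}]\le1$. Then

$$m(s)\le K\big[\delta^{1/4}s^{-3/4}+s^{-5/4}+(\delta s)^{-1/4}e(s)\big].$$

By (10), $\int_{s_1}^{1/\delta}m(s)\,ds\le K$. Also $\int_1^{s_1}m(s)\,ds\le\ln s_1$. Lemma 1(*a*) now gives (12). $\square$

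### C. Proof of Proposition 2

By (7) and (9), $d_1\le\delta$ and $\mathsf I(V;Y|U)\le\delta$. Let $\ell=\ln(1/\delta)\ge1$ and $\mu=q_1/(1+q_1)$. Put $X_u=\sqrt uV_2+Z'$, and define

$$\mathbf L_u=\mathbb E\big[\operatorname{Cov}(V_2|Y,X_u)\,\big|\,Y\big],\qquad \mathbf L=\int_0^\mu\mathbf L_u\,du,\qquad \mathbf M=\frac1\ell\int_1^{1/\delta}\mathbf M_s\,ds.$$

These are positive semidefinite matrix functions of $Y$. With $\theta=1-\operatorname{Tr}\mathbf M$, Lemma 1(*a*) gives $\mathsf I(Y;U)\ge\theta\ell/2-K$. It suffices to prove that $\theta\ge\tau-K/\sqrt\ell$.

*Step 1: $\mathbf L$ has large trace.* By (F1), generate from $V_1+Z$ a vector $H\sim\mathcal N(0,(1+q_1)\mathbf I)$ with $\|V_1+Z-H\|^2\le K\delta$. Let $\Xi=V_1+Z-H+\delta^{1/4}Z''$. Then

$$\mathsf I(V_2;\Xi|Y,X_\mu)\le\mathsf I(V_1+Z-H;\Xi)\le K\sqrt\delta.$$

The vectors $Y-\Xi$ and $X_\mu$ are observations of $V_2$ in independent Gaussian noises. Their total signal-to-noise ratio is

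$$(1+q_1+\sqrt\delta)^{-1}+\mu\ge1-\sqrt\delta.$$

By (F2), $u\mapsto\mathsf I(V_2;X_u)$ is nondecreasing with slope at most $q_2/2$. At $u=1$ it equals $\mathsf I(V_2;Y|V_1)$. Hence

$$\mathsf I(V_2;Y,X_\mu)\ge\mathsf I(V_2;U|V_1)-K\sqrt\delta.$$

On the other hand,

$$\mathsf I(V_2;Y)=\mathsf I(V;Y)-\mathsf I(V_1;Y|V_2)\le\mathcal C(q_1+q_2)-\mathcal C(q_1)+\delta.$$

Subtracting, and using (7) and (F2), we obtain

$$\operatorname{Tr}\mathbf L=2\,\mathsf I(V_2;X_\mu|Y)\ge2\Delta-K\sqrt\delta. \tag{21}$$

*Step 2: $\mathbf L$ and $\mathbf M$ are nearly orthogonal.* Fix $u\in(0,\mu]$. Generate $V_2'$ from $(Y,X_u)$ according to the posterior of $V_2$, and put

$$G=X_u-\sqrt uV_2'=Z'+\sqrt u\,(V_2-V_2').$$

The triple $(V_2',Y,G)$ has the law of $(V_2,Y,Z')$. So $G$ is standard Gaussian and independent of $Y$. Moreover,

$$\mathbb E[V_2G^{\mathsf T}|Y]=\sqrt u\,\mathbb E[V_2(V_2-V_2')^{\mathsf T}|Y]=\sqrt u\,\mathbf L_u.$$

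Resample with this $G$. Since $(Y^\rho,U)$ is generated from $(Y,G_\rho)$,

$$\mathsf I(V_2;Y^\rho,U)-\mathsf I(V_2;Y)\le\mathsf I(V_2;G_\rho|Y)\le\mathsf I(G;G_\rho)\le\rho^2.$$

Lemma 3 with $X=V_2$ and $\nu=1+q_1$ now gives

$$\langle V_2,Y^\rho-Y\rangle\le(1+q_1)(\rho^2+d_1).$$

Lemma 1(*b*) with $O=U$ gives $|\langle V_2,Y^0-Y\rangle|\le\sqrt{q_2}\,e(s)$, where $\int e^2\le2\delta$. Combining these with (11),

$$\rho\sqrt{su}\,\operatorname{Tr}(\mathbf L_u\mathbf M_s)\le K\big[\rho^2+\delta+e(s)\big].$$

For $1\le s\le1/\delta$, choose $\rho=\frac12(\delta/s)^{1/4}$. Then

$$\sqrt u\,\operatorname{Tr}(\mathbf L_u\mathbf M_s)\le K\big[\delta^{1/4}s^{-3/4}+(\delta s)^{-1/4}e(s)\big].$$

Integrate over $s$ using (10), divide by $\sqrt u$, and integrate over $u$. This gives

$$\operatorname{Tr}(\mathbf L\mathbf M)\le K/\ell. \tag{22}$$

*Step 3: Counting dimensions.* The matrix $\mathbf M$ is the average of $s\mathbf M_s$ under the probability measure $ds/(s\ell)$ on $[1,1/\delta]$. By Lemma 2 and Jensen's inequality, $\operatorname{Tr}\mathbf M^2\le\operatorname{Tr}\mathbf M$.

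Let $\varepsilon=\ell^{-1/2}$, and let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf M$ with eigenvalues at least $\varepsilon$. Then

$$\operatorname{Tr}\mathbf M\le\varepsilon+\operatorname{Tr}(\boldsymbol\Pi\mathbf M)\le\varepsilon+\tfrac12\operatorname{Tr}\boldsymbol\Pi+\tfrac12\operatorname{Tr}\mathbf M^2.$$

Together with $\boldsymbol\Pi\preceq\mathbf M/\varepsilon$ and (22), this yields

$$\operatorname{Tr}(\mathbf I-\boldsymbol\Pi)\le\theta+2\varepsilon,\qquad \operatorname{Tr}(\boldsymbol\Pi\mathbf L)\le K\varepsilon. \tag{23}$$

Affine estimation of $V_2$ from $Y$ gives $\operatorname{Tr}\mathbf L_0\le q_2(1+q_1)/(1+q_1+q_2)$, that is, $\mu\operatorname{Tr}\mathbf L_0\le q_0$. Affine estimation from $X_u$, conditionally on $Y$, gives $\mathbf L_u\preceq\mathbf L_0(\mathbf I+u\mathbf L_0)^{-1}$.

Let $\alpha_0+\alpha_1x$ be the tangent to $\ln(1+x)$ at $x=q_0/\tau$. Both coefficients are positive, and (6) says that $2\Delta=\alpha_0\tau+\alpha_1q_0$. Integrating the bound on $\mathbf L_u$ gives

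$$\mathbf L\preceq\ln(\mathbf I+\mu\mathbf L_0)\preceq\alpha_0\mathbf I+\alpha_1\mu\mathbf L_0.$$

By (21) and (23),

$$\alpha_0\tau+\alpha_1q_0-K\sqrt\delta\le\operatorname{Tr}\big((\mathbf I-\boldsymbol\Pi)\mathbf L\big)+\operatorname{Tr}(\boldsymbol\Pi\mathbf L)\le\alpha_0(\theta+2\varepsilon)+\alpha_1q_0+K\varepsilon.$$

Since $\sqrt\delta\le\varepsilon$, we conclude that $\theta\ge\tau-K/\sqrt\ell$. $\square$

### D. Proof of Proposition 3

For $\Delta<\Delta^*$, it suffices by time sharing to treat the corner

$$R_1^\circ=\mathcal C(P_1)+\eta_{MAC}\mathcal C(q_1),\qquad R_2^\circ=\mathcal C(P_2)+\eta_{MAC}\big[\mathcal C(q_1+q_2)-\mathcal C(q_1)+\Delta\big] \tag{24}$$

of $\mathcal R_\infty$ and the corner obtained by exchanging the users.

Let $\lambda=\Delta^+/\Delta^*$. On a fraction $1-\lambda$ of the MAC symbols, send independent messages at the MAC corner $\big(\mathcal C(q_1),\,\mathcal C(q_1+q_2)-\mathcal C(q_1)\big)$. The relay decodes them and sends them to both destinations. This takes BC bandwidth

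$$\eta'=(1-\lambda)\,\eta_{MAC}\,\frac{\mathcal C(q_1+q_2)}{\mathcal C(c^2P_R)}.$$

If $\Delta\le0$, the IC alone achieves $(\mathcal C(P_1),\Sigma-\mathcal C(P_1))$, with both destinations decoding both messages [18]. The rates add up to (24) as soon as $\eta'\le\eta_{BC}$. This proves (*i*).

If $\Delta>0$, apply (3)–(4) to the IC and the remaining bandwidths $\lambda\eta_{MAC}$ and $\eta_{BC}-\eta'$. The denominator in (4) becomes

$$(1+c^2P_R)^{\kappa/\lambda}(1+q_1+q_2)^{-(1-\lambda)/\lambda}-1,$$

so $\sigma^2=O(P_R^{-\kappa/\lambda})$. Since $\lambda\Delta^*=\Delta$, the rates $\mathcal C(P_i)+\lambda\eta_{MAC}\mathcal C(q_i)$ satisfy all three CF constraints at $\sigma^2=0$. They are therefore achievable up to $O(\sigma^2)$. Adding the decoded messages gives (24) up to $O(P_R^{-\kappa/\lambda})$. $\square$

### E. Proofs of Propositions 4 and 5

Consider a sequence of codes achieving $(R_1,R_2)$. Let $N=\eta_{MAC}n$, $V_i=b_iX_{iR}^N$ and $Y=Y_R^N$, and let $U$ consist of both BC output blocks. This is the setting of Section III-A, and

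$$\mathsf I(Y;U)\le\kappa\,\mathcal C(\bar c^2P_R). \tag{25}$$

The blocks $Y_i^n$ and $U$ are conditionally independent given the messages. Fano's inequality gives, for $j\ne i$ and some $\epsilon_n\to0$,

$$R_i\le\tfrac1nI(W_i;Y_i^n,U|W_j)+\epsilon_n\le\mathcal C(P_i)+\eta_{MAC}\,\mathsf I(V_i;U|V_j)+\epsilon_n. \tag{26}$$

Since $a_{21}\ge1$, given $W_1$ the pair $(Y_2^n,U)$ is a stochastically degraded version of $(Y_1^n,U)$. Therefore

$$n(R_1+R_2-2\epsilon_n)\le I(W_1;Y_1^n,U)+I(W_2;Y_2^n,U|W_1)\le I(W_1,W_2;Y_1^n,U).$$

The same holds with the users exchanged, so

$$R_1+R_2\le\Sigma+\eta_{MAC}\,\mathsf I(V_1,V_2;U)+2\epsilon_n. \tag{27}$$

*Proposition 4.* Add (26) for $i=1,2$, and apply Proposition 1 and (25). This gives (8). If $\Delta\ge\Delta^*$, the pair with coordinates $\mathcal C(P_i)+\eta_{MAC}\mathcal C(q_i)$ is the corner of $\mathcal R_\infty$. Both $2g(P_R)$ and the sum-capacity deficit are then at least $k\eta_{MAC}(1+\bar c^2P_R)^{-\kappa}$. The matching upper bounds follow from (5).

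*Proposition 5.* The upper bound is Proposition 3. For the lower bound, apply (26) and (27) to rates approaching $\big((R_1^\circ-g)^+,(R_2^\circ-g)^+\big)$, where $g=g(P_R)$. For any $\delta>2g/\eta_{MAC}$, the hypotheses (7) hold for some sufficiently long code. If also $\delta\le1/e$, Proposition 2 and (25) give

$$\frac\tau2\ln\frac1\delta-K\sqrt{\ln\frac1\delta}\le\frac\kappa2\ln(1+\bar c^2P_R).$$

If $g=0$, letting $\delta\to0$ gives a contradiction. So $g>0$, and for large $P_R$ we may take $\delta=3g/\eta_{MAC}$. This yields

$$\ln\frac1g\le\frac\kappa\tau\ln P_R+O\big(\sqrt{\ln P_R}\big).\qquad\square$$

### F. Proof of Proposition 6

Let $A=\mathcal C(q_1)+\mathcal C(q_2)$, $\Lambda=\ln P_R$ and $x=\eta_{BC}/\eta$. We measure the sum-rate deficit from $\mathcal C(P_1)+\mathcal C(P_2)+\eta A$.

For achievability, take $x=(\ln\Lambda)/\Lambda$. Then (4) gives $\sigma^2=O(1/\Lambda)$. The hypothesis implies $\Delta\ge\Delta^*$ for every allocation. So CF has deficit $\eta Ax+O(1/\Lambda)$.

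For the converse, the deficit is always at least $\eta Ax$, which settles the case $x\ge(\ln\Lambda)/\Lambda$. Otherwise, write $x=(\ln\Lambda-y)/\Lambda$ with $0<y\le\ln\Lambda$. Uniformly in this range,

$$\frac x{1-x}\ln(1+\bar c^2P_R)=\ln\Lambda-y+o(1).$$

The proof of (8) also covers $\eta_{BC}=0$. For large $P_R$, that bound shows that the deficit is at least

$$\eta Ax+\frac{\eta k}{4}\,\frac{e^y}{\Lambda}=\eta A\,\frac{\ln\Lambda}{\Lambda}+\frac\eta\Lambda\Big(\frac k4e^y-Ay\Big).$$

The last bracket is bounded below uniformly in $y$. $\square$
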